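# Polylogarithmic Guarantees for Affine Decision Rules in Temporal Networks with Multiple Delay Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust resource allocation problems on temporal networks are commonly made tractable by requiring the task start times to be affine in the uncertain parameters. We bound the cost of this restriction. We consider acyclic networks with $n$ tasks, each delayed in proportion to its own non-negative parameter. The parameters are limited by $m$ linear budgets with non-negative coefficients, which may overlap arbitrarily. We prove that for every allocation, some non-anticipative affine rule has a worst-case makespan no larger than the optimal one under budgets enlarged by a factor $\rho=O(\log^3 n\,\log 2m)$. In particular, affine rules lose at most a factor $\rho$. For a given allocation, such a rule is found by a compact linear program. We also show that the loss can be $\Omega(\log^2 n/\log\log n)$ with polynomially many budgets, and $\Omega(n^{1/4})$ if tasks are allowed to share parameters.

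**Keywords:** Robust Optimisation · Temporal Networks · Affine Decision Rules

## 1 Introduction

Projects, production processes and digital circuits consist of tasks that have to wait for one another. Such a system is modelled by a *temporal network*: a directed acyclic graph $G=(V,E)$ on the tasks $V=\{1,\dots,n\}$, $n\ge2$, whose only source is $1$ and whose only sink is $n$. A planner selects a resource allocation $x$ from a nonempty compact set $X$. A parameter vector $\xi\in\Xi$ is then realised, and task $i$ takes time $d_i(x;\xi)$. Start times $y\in\mathbb R^n_+$ are feasible if

$$y_j\ge y_i+d_i(x;\xi)\qquad\forall\,(i,j)\in E. \tag{1}$$

The worst-case makespan of $x$ is

$$\mathrm{OPT}(x;\Xi)=\max_{\xi\in\Xi}\ \min_{y\in\mathbb R^n_+}\{y_n+d_n(x;\xi):\ y\text{ satisfies (1)}\}.$$

Wiesemann, Kuhn and Rustem [17] study the minimisation of this quantity over $X$. They show that its evaluation is already $\mathcal{NP}$-hard when each task has its own delay parameter and $\Xi$ is the unit cube cut by one budget constraint.

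The usual remedy is to impose an *affine decision rule* $y(\xi)=\gamma+\Gamma\xi$ that is feasible for all $\xi\in\Xi$ [2, 8]. We denote the smallest worst-case makespan of such a rule by $\mathrm{AFF}(x;\Xi)$. An example in [17] shows that affine rules can lose a factor close to two. That paper therefore develops bounds based on enumerating paths, which converge but may become exponentially large. It leaves open how much affine rules can lose, and whether any compact model has a good guarantee on all networks.

In this paper we answer both questions, up to the power of the logarithm, for task-specific delays that are limited by any number $m$ of non-negative linear budgets. We prove that

$$\mathrm{AFF}(x;\Xi)\le\mathrm{OPT}(x;\rho\,\Xi)\le\rho\,\mathrm{OPT}(x;\Xi),\qquad\rho=O(\log^3n\,\log 2m).$$

In the first inequality, $\rho$ multiplies only the delays and leaves the nominal durations unchanged. The result therefore also applies to hard deadlines. Apart from acyclicity, nothing is assumed about the network.

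Section 2 states the results and compares them with earlier work. Section 3 derives affine rules from prices on the budgets. Section 4 proves the upper bound on the loss, Section 5 proves the lower bounds, and Section 6 concludes.

**Notation** We write $\mathrm e$ for the all-ones vector, $z^+$ for the component-wise positive part of $z$, and $\|z\|$ for its 1-norm. The $i$th column of a matrix $B$ is $B_i$. We write $i\prec j$ if $i\ne j$ and $G$ has a path from $i$ to $j$, and $i\preceq j$ if $i\prec j$ or $i=j$. The set of paths from $1$ to $n$ is $\mathcal P$, and we identify a path with its set of tasks. The largest number of tasks on a path is $h$.

## 2 Affine Decision Rules under Delay Budgets

We first state our assumptions and main results, and then review related work.

### 2.1 The Model and the Main Results

Unless we say otherwise, the following two conditions hold.

(A1) **Task-specific delays.** $d_i(x;\xi)=\mu_i(x)+u_i(x)\,\xi_i$, where $\mu_i,u_i:X\to\mathbb R_+$ are continuous.

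(A2) **Budgets.** $\Xi=\{\xi\in\mathbb R^n_+:B\xi\le\mathrm e\}$, where $B\in\mathbb R_+^{m\times n}$, and each column of $B$ has at least one and at most $s$ nonzero entries.

A row of $B$ may limit the delay of a single task, or the total delay attributable to a supplier, a site or a project phase. The budget sets of Bertsimas and Sim [5] and the hard instances of [17] have $s=2$. We may always take $s\le m$. Define

$$L=\lceil\log_2h\rceil,\qquad\Lambda=\ln\big(2L(n+1)\big),\qquad\alpha=4\ln(1+2s),$$

$$\rho_0=8\alpha L(L+1)\Lambda,\qquad\rho=26\rho_0=O(\log^2h\,\log n\,\log 2s).$$

**Theorem 2.1** *Under (A1) and (A2), every $x\in X$ satisfies*

$$\mathrm{OPT}(x;\Xi)\le\mathrm{AFF}(x;\Xi)\le\mathrm{OPT}(x;\rho\,\Xi)\le\rho\,\mathrm{OPT}(x;\Xi).$$

*An affine rule that achieves the middle inequality is obtained from a linear program with $O(m|E|)$ variables and constraints. Under this rule, the start time of task $j$ depends only on the durations of the tasks $k\prec j$.*

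**Theorem 2.2** *There are families of series-parallel networks that satisfy (A1) and (A2), have zero nominal durations, and for which $\mathrm{AFF}/\mathrm{OPT}$ is*

*(a) $\Omega(\log n)$, with disjoint budgets ($s=1$);*

*(b) $\Omega(\log^2n/\log\log n)$, with $m$ polynomial in $n$.*

With polynomially many budgets, the largest possible loss thus lies between $\Omega(\log^2n/\log\log n)$ and $O(\log^4n)$. The constant in $\rho$ is large, so Theorem 2.1 should be read as an asymptotic statement. The linear program itself does not involve $\rho$.

### 2.2 Literature Review

For one cardinality budget, the worst-case makespan can be computed by dynamic programming. The known extension to disjoint budgets takes time exponential in their number [3]. Further hardness results for groups of delays appear in [18].

Bertsimas and Goyal [4] bound the loss of affine rules in a broad class of two-stage problems by the square root of the number of constraints, up to a constant. El Housni and Goyal [10] obtain logarithmic bounds for a single budget. The result closest to ours is due to El Housni, Foussoul and Goyal [9], who prove a polylogarithmic bound for all uncertainty sets of the form (A2). Both [9] and [10] require a non-negative recourse matrix, whereas each constraint in (1) contains the coefficients $+1$ and $-1$. To our knowledge, no polylogarithmic bound was known for precedence constraints.

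A separate line of work maximises a submodular function over paths. Chekuri and Pál [7] achieve a logarithmic ratio in quasi-polynomial time. Polynomial-time algorithms are given in [15, 16], and the preprint [19] reports a logarithmic ratio in polynomial time. These algorithms find a nearly worst path when the largest total delay of a set of tasks is submodular. This holds for disjoint cardinality budgets, but it fails already for $\xi_1+\xi_2\le1$, $\xi_2+\xi_3\le1$. Theorem 2.1 requires a different object, namely one decision rule that protects all paths at once.

Constant decision rules and the upper bounds of [17] admit no comparable guarantee at polynomial size.

**Example 2.1** Consider $k$ stages in series, separated by dummy tasks. Each stage has two parallel tasks with durations $\xi_i$, and the only budget is $\mathrm e^\top\xi\le1$. Then $\mathrm{OPT}=1$, and the affine rule $y_j=\sum_{i\prec j}\xi_i$ is optimal. Constant rules give $k$.

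The upper bounds of [17] keep a collection of $A\ge2$ subpaths. They split every path into members of this collection and charge each member its own worst-case duration. A uniformly random path contains a given member with more than $\log_2A$ non-dummy tasks with probability less than $1/A$. Some path therefore contains no such member, and it is charged at least $k/\log_2A$. A polylogarithmic ratio thus requires $A\ge2^{k/\operatorname{polylog}k}$. ∎

Our proof uses several known ideas. The link between robust optimisation and online covering is due to Feige et al. [11]. Lemma 4.1 is a version of the online covering bounds of Buchbinder and Naor [6] and Gupta and Nagarajan [12]. The recursion over intermediate tasks follows [7]. We smooth this recursion by a nested logit model [14], whose stability analysis is related to that of metrical task systems on trees [1]. The random colours in Section 5 are modelled on the group Steiner instances of Halperin et al. [13].

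## 3 Price-Based Problem Formulation

For the moment, fix $x$ and omit it from the notation. For $S\subseteq V$, let $\mu(S)=\sum_{i\in S}\mu_i$ and

$$\varphi(S)=\max_{\xi\in\Xi}\sum_{i\in S}u_i\xi_i=\min_{z\in\mathbb R^m_+}\{\|z\|:\ B_i^\top z\ge u_i\ \ \forall\, i\in S\}. \tag{2}$$

The second equality is linear programming duality, and $z_r$ acts as a price for budget $r$. Since the makespan is the length of a longest path,

$$\mathrm{OPT}(x;\theta\,\Xi)=\max_{P\in\mathcal P}\{\mu(P)+\theta\varphi(P)\}\qquad\text{for }\theta>0. \tag{3}$$

An exact dual formulation would use one price vector for each path. We use one for each task, and we charge for every decrease in price along an arc. A *price system* consists of vectors $z^1,\dots,z^n\in\mathbb R^m_+$ with $B_i^\top z^i\ge u_i$ for all $i$. The *price program* is

$$\begin{aligned}\mathrm{PR}(x)=\min_{\gamma\ge0,\ z\ge0}\quad&\gamma_n+\mu_n(x)+\|z^n\|\\ \text{s.t.}\quad&\gamma_j\ge\gamma_i+\mu_i(x)+\|(z^i-z^j)^+\|&&\forall\,(i,j)\in E,\\ &B_i^\top z^i\ge u_i(x)&&\forall\, i\in V.\end{aligned} \tag{4}$$

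For fixed $x$, this is a linear program with $O(m|E|)$ variables and constraints.

**Proposition 3.1** *If $(\gamma,z)$ is feasible in (4), then the affine rule*

$$y_j(\xi)=\gamma_j+\sum_{k\prec j}\min\{u_k,B_k^\top z^j\}\,\xi_k \tag{5}$$

*is feasible on $\Xi$, and its worst-case makespan is at most the objective value of $(\gamma,z)$. Hence $\mathrm{AFF}(x;\Xi)\le\mathrm{PR}(x)$.*

**Proof** The rule is non-negative. Since $B_i^\top z^i\ge u_i$, we have

$$y_i(\xi)+d_i(\xi)=\gamma_i+\mu_i+\sum_{k\preceq i}\min\{u_k,B_k^\top z^i\}\,\xi_k.$$

For $i=n$, the sum is at most $(B\xi)^\top z^n\le\|z^n\|$. This bounds the makespan.

Now let $(i,j)\in E$. Every $k\preceq i$ satisfies $k\prec j$, and $B\ge0$ gives

$$\min\{u_k,B_k^\top z^i\}-\min\{u_k,B_k^\top z^j\}\le B_k^\top(z^i-z^j)^+.$$

Therefore

$$y_i(\xi)+d_i(\xi)-y_j(\xi)\le\gamma_i+\mu_i-\gamma_j+(B\xi)^\top(z^i-z^j)^+\le0.\qquad∎$$

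Rule (5) uses $\xi_k$ only if $k\prec j$ and $u_k>0$. In that case, $\xi_k$ can be read off the duration of a completed task, so the rule is non-anticipative.

For a price system $z$ and $P\in\mathcal P$, define

$$c_z(P)=\|z^n\|+\sum_{(i,j)\text{ on }P}\|(z^i-z^j)^+\|.$$

Choosing the smallest feasible $\gamma$ in (4) gives the following description.

**Observation 3.1** *$\mathrm{PR}(x)$ is the minimum of $\max_{P\in\mathcal P}\{\mu(P)+c_z(P)\}$ over all price systems $z$.*

## 4 Upper Bounds

We construct a price system that changes little along every path. The construction serves only to bound the value of (4), so it need not be efficient.

Let $y^0$ be the early start schedule for the nominal durations $\mu$, and let $T_0=y^0_n+\mu_n$. The *slack* of arc $(i,j)$ is $\lambda_{ij}=y^0_j-y^0_i-\mu_i\ge0$. If $\lambda(P)$ denotes the total slack of $P\in\mathcal P$, then

$$\mu(P)=T_0-\lambda(P). \tag{6}$$

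Let $\operatorname{dist}(i,j)$ be the least total slack of a path from $i$ to $j$. It is zero if $i=j$ and infinite if $i\not\preceq j$. Every task other than $1$ has an incoming arc without slack, so $\operatorname{dist}(1,j)=0$ for all $j$.

Until the end of Proposition 4.2, we fix a number $Z>0$ such that

$$\varphi(P)\le Z+\lambda(P)\qquad\forall\,P\in\mathcal P. \tag{7}$$

Our aim is a price system with $c_z(P)\le\rho\,(Z+\lambda(P))$ for all $P\in\mathcal P$.

### 4.1 Prices for a Sequence of Tasks

Fix a step size $\eta>0$, and let $\beta_v=\max_rB_{rv}$. Task $v$ is *open* at $z\in\mathbb R^m_+$ if

$$B_v^\top z+\eta\beta_v<u_v.$$

An open task has $u_v>0$, and we write $a_{rv}=B_{rv}/u_v$. A *step* at an open task $v$ raises the prices according to

$$\dot z_r=a_{rv}z_r+1/s\qquad\text{for all }r\text{ with }B_{rv}>0,$$

until $\|z\|$ has grown by exactly $\eta$. The other prices stay fixed. By the definition of an open task, $\sum_ra_{rv}z_r<1$ holds throughout the step.

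**Lemma 4.1** *If $q$ consecutive steps, starting from $z=0$, are made at tasks in $S\subseteq V$, then $q\eta\le\alpha\varphi(S)$.*

**Proof** Let $z^*$ attain the minimum in (2), and define

$$\Psi(z)=\sum_{r:\,z^*_r>0}z^*_r\ln\big(1+s\min\{z_r/z^*_r,\,2\}\big).$$

Then $\Psi(0)=0$ and $\Psi\le\varphi(S)\ln(1+2s)$.

During a step at $v$, the norm $\|z\|$ grows at rate at most $2$. Let $I$ be the current set of indices $r$ with $B_{rv}>0$ and $z_r<2z^*_r$. The indices outside $I$ contribute less than $1/2$ to the sum $\sum_ra_{rv}z^*_r\ge1$. Hence $\sum_{r\in I}a_{rv}z_r^*>1/2$.

For $r\in I$, put $w=sz_r/z_r^*$. The $r$th term of $\Psi$ grows at rate

$$\frac{a_{rv}z^*_r\,w+1}{w+1}\ge\min\{a_{rv}z_r^*,1\}.$$

Thus $\Psi$ grows at rate at least $1/2$. At the end, $q\eta=\|z\|\le4\Psi(z)\le\alpha\varphi(S)$. ∎

### 4.2 Prices at One Scale

Different sequences of steps can lead to very different prices. We therefore give each task a probability distribution over sequences, in such a way that adjacent tasks receive similar expected prices. Define $\tau_v=Z+\operatorname{dist}(v,n)$.

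**Proposition 4.1** *For every $D>0$, there are $z^v\in\mathbb R^m_+$ and $\Phi_v\ge0$, $v\in V$, such that*

*(a) $\|z^v\|+\Phi_v\le2\rho_0D$ for all $v\in V$;*

*(b) $B_v^\top z^v+(2\alpha D/h)\,\beta_v\ge u_v$ whenever $\tau_v\le D$;*

*(c) $\|(z^i-z^j)^+\|\le\Phi_j-\Phi_i+\rho_0\lambda_{ij}$ for all $(i,j)\in E$.*

We describe the construction, establish two lemmas and then prove the proposition. Set

$$U=\{v:\tau_v\le D\},\qquad\eta=2\alpha D/2^L,\qquad\kappa=(L+1)2^L\Lambda/D.$$

**Histories.** A *history* is a possibly empty sequence $\sigma=(v_1,\dots,v_q)$ of tasks in $U$ with $v_1\preceq\dots\preceq v_q$, such that steps can be made at these tasks in this order, starting from $z=0$. Tasks may repeat. The resulting price vector $z(\sigma)$ has norm $q\eta$, and extending a history never lowers a price.

For any sequence of tasks, let $\operatorname{len}(\sigma)=\sum_{t<q}\operatorname{dist}(v_t,v_{t+1})$. We write $\sigma v$ for $\sigma$ followed by $v$.

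The tasks of a nonempty history lie on a path in $\mathcal P$ with slack $\operatorname{len}(\sigma)+\operatorname{dist}(v_q,n)$. Lemma 4.1, inequality (7) and $v_q\in U$ give $q\eta\le\alpha(D+\operatorname{len}(\sigma))$. In particular,

$$\operatorname{len}(\sigma)\ge D\quad\text{for every history }\sigma\text{ with }2^L\text{ steps}. \tag{8}$$

**A tree of histories.** We build a rooted tree in which each node $a$ carries a history $\sigma_a$. The root $o$ has height $L$ and carries the empty history. A node $a$ of height $\ell+1$ has the following children of height $\ell$.

- One *idle* child carries $\sigma_a$.
- For each task $w$, consider the histories that extend $\sigma_a$ by exactly $2^\ell$ steps and end at $w$. If there are any, then $a$ has one *active* child that carries such a history with the smallest value of $\operatorname{len}$.

Each node has at most $n+1$ children. The leaves are the nodes of height zero.

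An active node of height $\ell$ earns the reward $R_\ell=(\ell+2)2^\ell\Lambda$. By induction on $\ell$,

$$\sum_{k<\ell}R_k=\ell\,2^\ell\Lambda,\qquad\text{and hence}\qquad R_\ell-\sum_{k<\ell}R_k=2^{\ell+1}\Lambda. \tag{9}$$

For a leaf $b$, let $R(b)$ be the total reward on the tree path from $o$ to $b$.

**Scores and probabilities.** Each task $v\in V$ assigns scores to the nodes. For a leaf $b$ and for a node $a$ of height $\ell+1$, respectively, they are

$$F_v(b)=R(b)-\kappa\operatorname{len}(\sigma_bv),\qquad F_v(a)=2^\ell\ln\sum_{a'\text{ child of }a}\exp\big(F_v(a')/2^\ell\big).$$

Scores may equal $-\infty$. The score of a node is at least that of each of its descendants. A node of height $\ell+1$ scores at most $2^\ell\ln(n+1)$ more than its best child. The leaf reached by idle moves alone has score zero, and no leaf scores more than $L2^L\Lambda$. Consequently,

$$0\le F_v(o)\le(L+1)2^L\Lambda. \tag{10}$$

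Task $v$ descends the tree at random. From a node $a$ of height $\ell+1$ with finite score, it moves to the child $a'$ with probability

$$p_v(a')=\exp\big((F_v(a')-F_v(a))/2^\ell\big).$$

Let $\bar z_v(a)$ be the expectation of $z(\sigma_b)$, where $b$ is the leaf reached from $a$.

The first lemma resembles the carry in a binary counter. If a further step at $v$ were possible, it would combine with the last blocks of steps into one larger block, which earns a much higher reward.

**Lemma 4.2** *Let $v\in U$. With probability at least $1/2$, the descent of $v$ from the root ends at a leaf $b$ such that $v$ is not open at $z(\sigma_b)$.*

**Proof** The probability that the descent makes some move of probability less than $\exp(-\Lambda)$ is at most $L(n+1)\exp(-\Lambda)=1/2$. Suppose that it makes no such move and ends at $b$. Every ancestor $a$ of $b$ with height $\ell+1$ then satisfies

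$$F_v(a)-F_v(b)\le\sum_{k\le\ell}2^k\Lambda<2^{\ell+1}\Lambda. \tag{11}$$

Assume for a contradiction that $v$ is open at $z(\sigma_b)$. As $F_v(b)$ is finite, $\sigma_b$ is empty or ends at a task $w\preceq v$. Hence $\sigma_bv$ is a history.

Suppose first that the descent visits an idle node. Let $\ell$ be the smallest height of such a node, and let $a$ be its parent. Then $\sigma_b$ extends $\sigma_a$ by $2^\ell-1$ steps, so $\sigma_bv$ extends it by $2^\ell$ steps. Thus $a$ has an active child whose history ends at $v$ and has $\operatorname{len}$ at most $\operatorname{len}(\sigma_bv)$.

Let $b'$ be the leaf reached from this child by idle moves. We have $\operatorname{len}(\sigma_{b'}v)\le\operatorname{len}(\sigma_bv)$, and (9) gives $R(b')-R(b)=2^{\ell+1}\Lambda$. Therefore

$$F_v(a)\ge F_v(b')\ge F_v(b)+2^{\ell+1}\Lambda,$$

which contradicts (11).

Suppose instead that all moves are active. Then $\sigma_bv$ has $2^L$ steps, and (8)–(10) give

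$$F_v(b)\le L2^L\Lambda-\kappa D=-2^L\Lambda\le F_v(o)-2^L\Lambda.$$

This contradicts (11) for $a=o$. ∎

The second lemma bounds the change in expected prices along an arc by the change in scores.

**Lemma 4.3** *Let $(i,j)\in E$, and let $a$ be a node of height $k$ with $F_i(a)$ finite. Then $\delta(a)=F_j(a)-F_i(a)+\kappa\lambda_{ij}$ is non-negative, and*

$$\|(\bar z_i(a)-\bar z_j(a))^+\|\le2\eta k\,\delta(a).$$

**Proof** The triangle inequality for $\operatorname{dist}$ gives $F_j(b)+\kappa\lambda_{ij}\ge F_i(b)$ at every leaf $b$. The recursion for the scores is monotone and commutes with adding a constant. The inequality therefore holds at every node, which proves the first assertion.

We prove the second assertion by induction on $k$. At a leaf, the two vectors are equal. Let $a$ have height $\ell+1$. All sums below run over the children $a'$ of $a$ with $p_i(a')>0$. For these children,

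$$p_j(a')=p_i(a')\exp\Big(\frac{\delta(a')-\delta(a)}{2^\ell}\Big)\ge p_i(a')\Big(1+\frac{\delta(a')-\delta(a)}{2^\ell}\Big).$$

Summing over $a'$ gives the first of the following inequalities, and $\delta(a')\ge0$ gives the second:

$$\sum p_i(a')\,\delta(a')\le\delta(a),\qquad\sum\big(p_i(a')-p_j(a')\big)^+\le\delta(a)/2^\ell. \tag{12}$$

Whenever they are defined, the vectors $\bar z_v(a')-z(\sigma_a)$ are non-negative and have norm at most $2^{\ell+1}\eta$. Matching the common mass of the two distributions, we obtain the component-wise bound

$$\begin{aligned}\bar z_i(a)-\bar z_j(a)\le{}&\sum\min\{p_i(a'),p_j(a')\}\,\big(\bar z_i(a')-\bar z_j(a')\big)\\&+\sum\big(p_i(a')-p_j(a')\big)^+\big(\bar z_i(a')-z(\sigma_a)\big).\end{aligned}$$

By the induction hypothesis and (12), the positive part of the first sum has norm at most $2\eta\ell\,\delta(a)$. By (12), the second sum has norm at most $2\eta\,\delta(a)$. ∎

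**Proof of Proposition 4.1** Set $z^v=2\bar z_v(o)$ and $\Phi_v=4\eta LF_v(o)$.

We have $\|z^v\|\le2^{L+1}\eta=4\alpha D\le\rho_0D$, and (10) gives $0\le\Phi_v\le\rho_0D$. This proves (a).

For $v\in U$, Lemma 4.2 and the non-negativity of all prices give $B_v^\top z^v\ge u_v-\eta\beta_v$. As $\eta\le2\alpha D/h$, this proves (b).

Assertion (c) is Lemma 4.3 applied to the root, since $4\eta L\kappa=\rho_0$. ∎

### 4.3 Combining the Scales

The values $\tau_v$ may span many orders of magnitude. We interpolate between the scales so that the guarantee does not depend on this range.

**Proposition 4.2** *If (7) holds, there is a price system $z$ with $c_z(P)\le\rho\,(Z+\lambda(P))$ for all $P\in\mathcal P$.*

**Proof** Let $D_k=2^kZ$ for $k=0,1,\dots$, and let $z^{k,v}$ and $\Phi^k_v$ be given by Proposition 4.1 with $D=2D_k$. Let $\chi_k$ be the function on $[Z,\infty)$ that equals one at $D_k$, vanishes at all other $D_l$, and is linear between consecutive such points. Then $\chi_k(t)=0$ for $t\ge2D_k$, and

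$$\sum_k\chi_k(t)=1,\qquad\sum_kD_k\chi_k(t)=t,\qquad\sum_kD_k|\chi_k(t)-\chi_k(t')|\le3|t-t'|. \tag{13}$$

The last inequality holds because only $\chi_k$ and $\chi_{k+1}$ vary on $[D_k,D_{k+1}]$, with slopes of absolute value $1/D_k$. Define

$$\hat z^v=\sum_k\chi_k(\tau_v)\,z^{k,v},\qquad\hat\Phi_v=\sum_k\chi_k(\tau_v)\,\Phi^k_v.$$

For $(i,j)\in E$, parts (c) and (a) of Proposition 4.1 together with (13) give

$$\begin{aligned}\|(\hat z^i-\hat z^j)^+\|&\le\sum_k\chi_k(\tau_i)\big(\Phi^k_j-\Phi^k_i+\rho_0\lambda_{ij}\big)+\sum_k|\chi_k(\tau_i)-\chi_k(\tau_j)|\,\|z^{k,j}\|\\&\le\hat\Phi_j-\hat\Phi_i+\rho_0\lambda_{ij}+\sum_k|\chi_k(\tau_i)-\chi_k(\tau_j)|\,\big(\|z^{k,j}\|+\Phi^k_j\big)\\&\le\hat\Phi_j-\hat\Phi_i+\rho_0\lambda_{ij}+12\rho_0|\tau_i-\tau_j|.\end{aligned}$$

We have $\tau_1=\tau_n=Z$ and $\tau_i-\tau_j\le\lambda_{ij}$. The total variation of $\tau$ along $P\in\mathcal P$ is therefore at most $2\lambda(P)$. Summing over the arcs of $P$ yields

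$$c_{\hat z}(P)\le\|\hat z^n\|+\hat\Phi_n+25\rho_0\lambda(P)\le4\rho_0Z+25\rho_0\lambda(P).$$

It remains to turn $\hat z$ into a price system. Proposition 4.1(b) and (13) give

$$B_v^\top\hat z^v+(4\alpha\tau_v/h)\,\beta_v\ge u_v\qquad\forall\,v\in V.$$

We obtain a price system $z$ by adding $4\alpha\tau_v/h$ to one component $r$ of $\hat z^v$ with $B_{rv}=\beta_v$. A path $P$ has at most $h$ tasks, and each of them satisfies $\tau_v\le Z+\lambda(P)$. Hence

$$c_z(P)\le c_{\hat z}(P)+4\alpha\,(Z+\lambda(P))\le26\rho_0\,(Z+\lambda(P)).\qquad∎$$

**Proof of Theorem 2.1** The first inequality is immediate, and the last follows from (3) and $\mu\ge0$.

For the middle inequality, take any $Z>\mathrm{OPT}(x;\rho\,\Xi)-T_0\ge0$. By (3) and (6), we have $\rho\varphi(P)\le Z+\lambda(P)$ for all $P\in\mathcal P$. Thus (7) holds for the instance in which $u$ is replaced by $\rho u$.

We apply Proposition 4.2 to that instance and divide the prices by $\rho$. The result is a price system $z$ for $u$ with $c_z(P)\le Z+\lambda(P)$. By (6) and Observation 3.1, $\mathrm{PR}(x)\le T_0+Z$. Letting $Z$ decrease gives

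$$\mathrm{PR}(x)\le\mathrm{OPT}(x;\rho\,\Xi). \tag{14}$$

Proposition 3.1 completes the proof. ∎

### 4.4 Consequences for Resource Allocation

Since (14) holds for every $x$, we may optimise the allocation and the prices together.

**Corollary 4.1** *Assume (A1) and (A2). Minimising (4) jointly over $x\in X$, $\gamma$ and $z$ yields an allocation and a non-anticipative affine rule with worst-case makespan at most*

$$\min_{x\in X}\mathrm{OPT}(x;\rho\,\Xi)\le\rho\min_{x\in X}\mathrm{OPT}(x;\Xi).$$

*The joint problem is convex if $X$, $\mu_i$ and $u_i$ are convex. It is a linear program if $X$ is a polytope and $\mu_i,u_i$ are affine.*

**Remark.** Deadlines $T_j$ for the individual tasks are covered as well. Add a new sink, and connect each task $j$ to it through a task of constant duration $\max_kT_k-T_j$. Let $\rho$ be the factor for this enlarged network. If the early start schedule meets all deadlines on $\rho\,\Xi$, then Theorem 2.1 provides one affine rule that meets all of them on $\Xi$.

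We also obtain a compact formulation for separable convex budgets. These include any intersection of axis-parallel ellipsoids centred at the origin.

**Corollary 4.2** *Assume (A1), and let*

$$\Xi=\Big\{\xi\in\mathbb R^n_+:\ \sum_ib_{ri}(\xi_i)\le1,\ \ r=1,\dots,m\Big\}$$

*be bounded, where each $b_{ri}:\mathbb R_+\to\mathbb R_+$ is convex with $b_{ri}(0)=0$. Given the values $\bar\xi_i=\max_{\xi\in\Xi}\xi_i$, one can construct a price program with $n(L+1)$ tasks and $m+n$ budgets whose value at each $x$ lies between $\mathrm{OPT}(x;\Xi)$ and $\mathrm{OPT}(x;\rho'\Xi)$, where $\rho'=O(\log^3n\,\log2m)$.*

**Proof** Replace task $i$ by a chain of tasks $(i,k)$, $k=0,\dots,L$, with total nominal duration $\mu_i$. Task $(i,k)$ has the delay $3u_i2^{-k}\bar\xi_i\,\zeta_{ik}$. The new parameters $\zeta\ge0$ satisfy

$$\sum_k\zeta_{ik}\le1\quad\forall\,i,\qquad\sum_{i,k}b_{ri}(2^{-k}\bar\xi_i)\,\zeta_{ik}\le1\quad\forall\,r.$$

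Let $\varphi(P)$ and $\varphi'(P)$ be the largest delays of a path $P$ in the old and the new instance. If $\zeta$ is feasible, convexity shows that $\xi_i=\sum_k2^{-k}\bar\xi_i\zeta_{ik}$ defines a point of $\Xi$. Hence $\varphi'(P)\le3\varphi(P)$.

Conversely, let $\xi\in\Xi$. Rounding each $\xi_i$ down to the grid $\{0\}\cup\{2^{-k}\bar\xi_i\}_{k=0}^L$ gives a feasible binary $\zeta$. The tasks of $P$ with $\xi_i\ge2^{-L}\bar\xi_i$ therefore have total delay at most $2\varphi'(P)/3$. The remaining tasks have total delay at most $h2^{-L}\max_{i\in P}u_i\bar\xi_i\le\varphi'(P)/3$.

Thus $\varphi\le\varphi'\le3\varphi$ on $\mathcal P$. The claim follows from (3), Proposition 3.1 and (14), applied to the new instance. ∎

## 5 Lower Bounds

We now show that $\rho$ cannot be constant, and that (A1) cannot be dropped. As in [17, Example 2.2], we write one scenario as an average of others. An affine rule must then reserve, in that scenario, the average of the times required in the others.

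**Proof of Theorem 2.2** Fix integers $H\ge2$ and $1\le t\le H$. We use $N=Kg$ *colours*, divided into $K=2^H$ bundles of size $g=t(H+4)$.

*The network.* A block of height zero is a chain. A block of height $\ell\ge1$ has two parallel branches, each consisting of a first and a second sub-block of height $\ell-1$ in series.

All colours are present in the top block, which has height $H$. A colour that is present in a block of positive height is present in exactly one of its two first sub-blocks and in exactly one of its two second sub-blocks. All these choices are uniform and independent. A block of height zero has one task $i$, with duration $\xi_i$, for each colour present in it. Thus a colour present in a block of height $\ell$ has $2^\ell$ tasks there.

The network consists of $t$ stages in series, and each stage has $t$ parallel copies of the top block. Blocks and stages have dummy entry and exit tasks of duration zero. Each dummy task has a private budget, and we keep its parameter at zero.

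The *mass* $M(q,b,c)$ is the sum of $\xi_i$ over the tasks of colour $c$ in copy $b$ of stage $q$. For each bundle $J$, we require

$$\sum_{q=1}^t\ \max_{b,\ c\in J}M(q,b,c)\le1. \tag{15}$$

This amounts to $K(tg)^t$ linear budgets with non-negative coefficients. They are disjoint if $t=1$.

*The optimal makespan.* Fix a route through the stages and blocks. Let $\pi_\ell$ be the probability that the route meets a given colour in a block of height $\ell$ that it traverses, conditional on the colour being present there. Then $\pi_0=1$ and

$$\pi_\ell=1-(1-\pi_{\ell-1}/2)^2=\pi_{\ell-1}-\pi_{\ell-1}^2/4.$$

Hence $1/\pi_\ell\ge1/\pi_{\ell-1}+1/4$, and so $\pi_H\le4/(H+4)$.

Let $Y_J$ be the largest number of colours of bundle $J$ that the route meets in a single stage. By (15), the duration of the route is at most $\sum_JY_J$. The variables $Y_J$ are independent, and

$$\mathbb E\,2^{Y_J}\le t(1+\pi_H)^g\le t\exp(4t)\le2^{7t}.$$

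By Markov's inequality, $\sum_JY_J\ge9tK$ has probability at most $2^{-2tK}$. There are $(t\,2^{K-1})^t<2^{2tK}$ routes. We can therefore fix a colouring with $\mathrm{OPT}\le9tK$.

*The affine makespan.* Let $y$ be a feasible affine rule. For a block or stage $C$, let $\Delta_C(\xi)$ be the start time of its exit task minus that of its entry task. This is an affine function of $\xi$.

Let $\xi^0$ give every coloured task the value $2^{-H}/(4t)$. Obtain $\xi^{q,b}$ from $\xi^0$ by multiplying the entries in copy $b$ of stage $q$ by $t$, and setting those in the other copies of that stage to zero. For each $q$, the average of $\xi^{q,b}$ over $b$ is $\xi^0$.

Fix $(q,b)$ and a block $C$ of height $\ell$ in that copy. Call $\xi\ge0$ *balanced for $C$* if

- it agrees with $\xi^{q,b}$ outside the copy,
- every colour has mass at most $1/2$ in the copy, and
- every coloured task in $C$ has the value $2^{-\ell}/4$.

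A balanced vector satisfies (15). We claim that it also satisfies $\Delta_C(\xi)\ge N_C/4$, where $N_C$ is the number of colours present in $C$. For $\ell=0$, this follows from (1).

For $\ell\ge1$, we write $\xi=(\xi'+\xi'')/2$ as follows. The vector $\xi'$ doubles the entries in the first branch of $C$ and vanishes on the second branch, while $\xi''$ does the opposite. If a colour has both of its sub-blocks in the first branch, its entries in the copy outside $C$ are set to zero in $\xi'$ and doubled in $\xi''$. Colours with both sub-blocks in the second branch are treated symmetrically. All other entries are unchanged.

Under $\xi$, a colour present in $C$ has mass $1/4$ inside $C$ and at most $1/4$ in the rest of the copy. If both of its sub-blocks lie in one branch, each new vector doubles one of these two parts and removes the other. Otherwise its mass is unchanged. All masses thus remain at most $1/2$.

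It follows that $\xi'$ is balanced for both sub-blocks of the first branch, and $\xi''$ for both sub-blocks of the second. The colour counts of the four sub-blocks sum to $2N_C$. By (1) and induction,

$$\Delta_C(\xi)=\tfrac12\big(\Delta_C(\xi')+\Delta_C(\xi'')\big)\ge\tfrac12\cdot\tfrac{2N_C}{4}=\tfrac{N_C}4,$$

which proves the claim.

The vector $\xi^{q,b}$ is balanced for the top block of its copy. Averaging over $b$ shows that every stage $C$ satisfies $\Delta_C(\xi^0)\ge N/4$. Hence $\mathrm{AFF}\ge tN/4$, and

$$\mathrm{AFF}/\mathrm{OPT}\ge t(H+4)/36.$$

We have $4^H\le n=O(t^3H4^H)$, so $\log n=\Theta(H)$. The choice $t=1$ proves (a). For $t=\lceil H/\log_2H\rceil$, the number of budgets is $2^{O(H)}$, which proves (b). ∎

If tasks share parameters, the loss can be polynomial even under a cardinality budget.

**Example 5.1** Let $q$ be prime. We use one parameter $\xi_p\in[0,1]$ for each point $p$ of the plane $\mathbb F_q^2$, subject to $\sum_p\xi_p\le q$. The network has one stage for each of the $q$ finite slopes, and the stages are separated by dummy tasks. A stage has one parallel task for each line of its slope. The duration of this task is the sum of $\xi_p$ over the line. Thus $n=q^2+q+1$.

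The makespan is convex in $\xi$, so it is maximised by the indicator vector of a set of at most $q$ points. Let $k_d$ be the largest number of these points on a line of slope $d$. Two points determine a line, so $\sum_dk_d(k_d-1)\le q^2$. The Cauchy–Schwarz inequality gives $\mathrm{OPT}=\sum_dk_d\le q+q^{3/2}$.

For each slope, $\mathrm e/q$ is the average of the indicator vectors of the $q$ lines with that slope. Each of these scenarios requires time $q$ in the corresponding stage. An affine rule therefore reserves at least $q$ for every stage at $\xi=\mathrm e/q$. Hence $\mathrm{AFF}\ge q^2$, and $\mathrm{AFF}/\mathrm{OPT}\ge\sqrt q/2=\Omega(n^{1/4})$. ∎

## 6 Conclusion

We studied affine decision rules on acyclic temporal networks with task-specific delays and arbitrarily many non-negative linear budgets. Restricting the start times to affine rules costs no more than enlarging the budgets by a polylogarithmic factor, and some polylogarithmic factor is unavoidable. The guarantee is achieved by a compact program that attaches one price vector to each task.

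Two questions remain open. The first is the exact power of the logarithm: for disjoint budgets, our bounds are $\Omega(\log n)$ and $O(\log^3n)$. The second concerns maximum time lags between tasks. These create directed cycles, and rule (5) relies on acyclicity, so our argument does not cover them.

## References

[1] Y. Bartal, A. Blum, C. Burch, and A. Tomkins. A polylog(n)-competitive algorithm for metrical task systems. In *ACM Symposium on Theory of Computing*, 1997.

[2] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376, 2004.

[3] P. Bendotti, P. Chrétienne, P. Fouilhoux, and A. Pass-Lanneau. Dominance-based linear formulation for the anchor-robust project scheduling problem. arXiv:2106.12055, 2021.

[4] D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134(2):491–531, 2012.

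[5] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52(1):35–53, 2004.

[6] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2):270–286, 2009.

[7] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *IEEE Symposium on Foundations of Computer Science*, 2005.

[8] X. Chen, M. Sim, and P. Sun. A robust optimization perspective on stochastic programming. *Operations Research*, 55(6):1058–1071, 2007.

[9] O. El Housni, A. Foussoul, and V. Goyal. LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. arXiv:2112.00868, 2021.

[10] O. El Housni and V. Goyal. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research*, 46(2):674–711, 2021.

[11] U. Feige, K. Jain, M. Mahdian, and V. Mirrokni. Robust combinatorial optimization with exponential scenarios. In *Integer Programming and Combinatorial Optimization*, 2007.

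[12] A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. *Mathematics of Operations Research*, 39(4):998–1011, 2014.

[13] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM Journal on Computing*, 36(5):1494–1511, 2007.

[14] D. McFadden. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*. North-Holland, 1978.

[15] L. Rohwedder. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212, 2026.

[16] L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

[17] W. Wiesemann, D. Kuhn, and B. Rustem. Robust resource allocations in temporal networks. COMISEF Working Paper WPS-020, 2009.

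[18] F. Wu, E. Demeulemeester, and J. Matuschke. The project scheduling interdiction problem with delay groups. arXiv:2608.27386, 2026.

[19] Group Steiner tree and directed submodular orienteering. Preprint, arXiv:2612.31745, 2026.
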